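# On Calibrating ROC Bands: the Minimax Rate for the Law of $d_B$ over Sobolev Slopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertail, Clémençon and Vayatis measure the error of an empirical ROC curve by a pseudo-metric $d_B$ that combines vertical and horizontal deviations. They state that a smoothed bootstrap estimates the law of this error at rate $n^{-2/5}$, up to logarithms. We determine how far this rate can be improved. Over ROC curves whose slope is bounded above and below and lies in a Sobolev ball of order two, the minimax rate is exactly $(n\log n)^{-2/5}$. The lower bound applies to every estimator. It also bounds the coverage error of $d_B$ bands whose radius, of order $n^{-1/2}$, is calibrated on an independent sample. The obstruction comes from the metric: over the same class, the law of the Hausdorff error can be estimated at rate $n^{-1/2}$, up to logarithms.

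## 1 Introduction

A confidence band for a ROC curve is usually a ball around the empirical curve. Its radius is a quantile of an unknown distribution, which depends on the slope of the true curve [11] and is commonly estimated by resampling, see [7] for intervals and [10] for bands. Since sup norm balls are too wide where the curve is steep, Bertail, Clémençon and Vayatis [2] introduced the pseudo-metric $d_B$. Their Theorem 2 gives the accuracy $n^{-2/5}$, up to logarithms, for the smoothed bootstrap law of the $d_B$ error. They ask whether the higher accuracy available at a single point extends to bands, and they leave the Hausdorff distance untreated. We know of no better upper bound for $d_B$, and of no lower bound.

We show that, in the minimax sense over a Sobolev class of slopes bounded above and below, no method improves the exponent $2/5$ for $d_B$. We also find the exact logarithmic factor. The pseudo-metric switches from vertical to horizontal deviations at slope one. As a result, its law contains a weighted integral of the positive part of one minus the slope, which is as hard to estimate as an $L_1$ norm. The Hausdorff distance has no such switch.

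For the $L_1$ norm itself, moment-matching priors and Fourier debiasing are due to Lepski, Nemirovski and Spokoiny [13], see also [4]. Han, Jiao and Mukherjee [8] obtained the sharp logarithm over Besov balls. We borrow these ideas. Known impossibility results for non-differentiable parameters [9] concern first-order inference, whereas here consistent calibration is possible and the kink limits its rate. Our main task is to extract the non-smooth integral from the finite-sample law of a supremum. Expansions of boundary crossing probabilities [3, 14] do not cover this, because $d_B$ involves two simultaneous crossings at a lag of order $n^{-1/2}$.

Section 2 fixes the notation and gives a Gaussian approximation that retains this lag. Section 3 contains the lower bound, an algorithm attaining it, and the result for the Hausdorff distance. Section 4 discusses their scope. Proofs are in the Appendix.

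## 2 Background

### 2.1 Assumptions and notation

We observe $n$ independent copies of $(Z,Y)\in\mathbb R\times\{\pm1\}$, where $p=\mathbb P(Y=1)\in(0,1)$ is fixed. The score $Z$ has continuous cdf $G$ given $Y=1$ and $H$ given $Y=-1$.

**True and empirical curves.** The ROC curve is $R(u)=1-G\circ H^{-1}(1-u)$. Its empirical version $\hat R$ uses the raw empirical cdfs, with $\hat R(1)=1$. For fixed $L>1$, let $\mathcal P_L$ be the set of laws for which $R(0)=0$, $R(1)=1$, and the slope $\rho=R'$ satisfies
$$1/L\le\rho\le L,\qquad \|\rho''\|_2\le L .$$

**Metrics.** With $f^{-1}(y)=\inf\{u:f(u)\ge y\}$, the pseudo-metric of [2] is
$$d_B(f_1,f_2)=\sup_{u\in[0,1]}\min\big\{|f_1(u)-f_2(u)|,\ |f_2^{-1}(f_1(u))-u|,\ |f_1^{-1}(f_2(u))-u|\big\}.$$
Let $d_H$ be the Euclidean Hausdorff distance between graphs, completed by vertical segments at jumps. Put $d_n=\sqrt n\,d_B(\hat R,R)$ and
$$F_n(t)=\mathbb P(d_n\le t),\qquad F_n^H(t)=\mathbb P(\sqrt n\,d_H(\hat R,R)\le t),\qquad a_n=(n\log n)^{-2/5}.$$

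**Conventions.** Throughout, $n$ is large. The letters $c,C$ denote positive constants and $\ell$ denotes a factor $C(\log n)^C$. They may change from line to line and are uniform over $\mathcal P_L$. A quantity is *negligible* if it is uniformly $O(n^{-D})$ for every $D$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We fix a smooth even density $k$, positive on $(-1,1)$ and zero elsewhere, and write $k_b=b^{-1}k(\cdot/b)$.

### 2.2 Gaussian approximation

Let $\varepsilon=(\log n)^{-6}$, $J=[\varepsilon,1-\varepsilon]$ and $\mathcal T_n=n^{-1/2}\mathbb Z\cap[1/\log n,\log n]$. For $t\in\mathcal T_n$ and a sign $e=\pm1$, set
$$\eta=t/\sqrt n,\qquad J_e=\{u\in n^{-1}\mathbb Z:\ u\in J,\ u-e\eta\in J\}.$$
Let $B_1,B_2$ be independent Brownian bridges. Given a nondecreasing $T:[0,1]\to[0,1]$ and functions $\rho,\gamma$ on $J$, define
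$$X(u)=\frac{\rho(u)B_1(u)}{\sqrt{1-p}}+\frac{B_2(T(u))}{\sqrt p},\qquad A_e=eX-t\rho,$$
$$O_e(u)=\min\{A_e(u)-t\gamma(u),\ A_e(u-e\eta)\},$$
$$M_e=\max_{J_e}O_e,\qquad M=\max(M_+,M_-),\qquad \Phi_t(T,\rho,\gamma)=\mathbb P(M\le0).$$

**Proposition 1** (GAUSSIAN APPROXIMATION) *Let $\varphi(x)=\sqrt{1+x^2}-x$. Uniformly over $\mathcal P_L$, $t\in\mathcal T_n$ and $|t'-t|\le n^{-1/2}$,*
$$F_n(t')=\Phi_t(R,\rho,(1-\rho)_+)+O(\ell/\sqrt n),\qquad F_n^H(t')=\Phi_t(R,\rho,\varphi(\rho))+O(\ell/\sqrt n).$$
*Both cdfs are $O(\ell/\sqrt n)$ at $\min\mathcal T_n$ and $1-O(\ell/\sqrt n)$ at $\max\mathcal T_n$.*

The two metrics thus differ only in the third argument, which has a kink for $d_B$ and is smooth for $d_H$.

## 3 Estimating the law of the ROC error

### 3.1 Lower bound

**Theorem 1** (MINIMAX LOWER BOUND) *Fix $0<t_0\le t_1$. There is $c>0$ such that, for all large $n$, the following hold.*

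*(i) For every $t\in[t_0,t_1]$ and every, possibly randomized, estimator $\hat F$,*
$$\sup_{\mathcal P_L}\mathbb P\big(|\hat F-F_n(t)|\ge ca_n\big)\ge1/3 .$$

*(ii) Let $\hat t$ be computed, possibly with randomization, from an independent sample of size $n$ with the same law. If $\inf_{\mathcal P_L}\mathbb P(t_0\le\hat t\le t_1)\ge1/2$, then for every $\alpha\in(0,1)$,*
$$\sup_{\mathcal P_L}\big|\mathbb P(d_n\le\hat t)-(1-\alpha)\big|\ge ca_n .$$

**Remark 1** (THE HARD EXAMPLES) The proof takes $H$ uniform on $[0,1]$ and $G$ with a $C^\infty$ density tending uniformly to one. Knowing $H$ and $p$ therefore does not help. If one requires $\|\rho''\|_\infty\le L$, the theorem holds with $n^{-2/5}(\log n)^{-3/5}$ in place of $a_n$.

### 3.2 The Algorithm

Let $A$ be a large constant, $b=(n\log n)^{-1/5}$, $a=Ab^2$ and $\Delta=n^{-2/5+1/300}$. Let $\hat p$ be the proportion of positive labels, and let $\hat\Phi_t$ be $\Phi_t$ with $\hat p$ in place of $p$.

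1. On $J$, estimate the slope and the variance of this estimate:
$$\hat\rho(u)=\int k_b(u-w)\,d\hat R(w),\qquad \hat v=\frac{\|k\|_2^2}{nb}\Big(\frac{\hat\rho^2}{1-\hat p}+\frac{\hat\rho}{\hat p}\Big).$$
2. Estimate $(1-\rho)_+$ by $\hat\gamma=\Psi(\hat\rho,\hat v)$, where
$$\Psi(x,v)=\frac{1-x}2+\frac1\pi\int_0^{1/a}\frac{1-e^{vs^2/2}\cos(s(1-x))}{s^2}\,ds .$$
3. For $t\in\mathcal T_n$, set
$$\hat F(t)=2\hat\Phi_t(\hat R,\hat\rho,\hat\gamma+\Delta)-\hat\Phi_t(\hat R,\hat\rho,\hat\gamma+2\Delta).$$
Extend $\hat F$ as a step function, equal to $0$ below $\mathcal T_n$ and to $1$ above it.
4. Output the $d_B$ ball around $\hat R$ of radius $\hat t/\sqrt n$, where $\hat t=\inf\{t:\hat F(t)\ge1-\alpha\}$.

**Remark 2** (ON THE TWO CORRECTIONS) Step 2 follows [13]. Step 3 is needed because $\hat\gamma$ may be negative, while our linearization of $\Phi_t$ requires a nonnegative third argument. We move into that region and extrapolate back.

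### 3.3 Asymptotic analysis

**Theorem 2** (ATTAINING THE BOUND) *If $A$ is large enough, depending on $L$ and $p$, then uniformly over $\mathcal P_L$,*
$$\sup_t|\hat F(t)-F_n(t)|\le Ca_n\quad\text{w.o.p.}$$
*The band has coverage $1-\alpha+O(a_n)$, whether $\hat t$ is computed from the original sample or from an independent one of the same size.*

Together with Theorem 1(i), this shows that $a_n$ is the minimax rate over $\mathcal P_L$ in Kolmogorov distance, the loss used in [2].

**Theorem 3** (HAUSDORFF DISTANCE) *Compute $\hat\rho$ with $b=n^{-1/4}$, and let $\hat F^H(t)=\hat\Phi_t(\hat R,\hat\rho,\varphi(\hat\rho))$, extended as in step 3. Uniformly over $\mathcal P_L$,*
$$\sup_t|\hat F^H(t)-F_n^H(t)|\le\ell/\sqrt n\quad\text{w.o.p.}$$
*The corresponding Hausdorff band has coverage $1-\alpha+O(\ell/\sqrt n)$.*

## 4 Discussion

Errors in the estimated slope enter the law of a supremum through an integral along the curve. They cancel if the metric depends smoothly on the slope, and they accumulate at a kink. For instance, let $G=H$, let $t$ stay in a compact subset of $(0,\infty)$, and take $b$ within a logarithmic factor of $n^{-1/5}$. The uncorrected estimate $\hat\Phi_t(\hat R,\hat\rho,(1-\hat\rho)_+)$ then exceeds $F_n(t)$ by an amount of exact order $(nb)^{-1/2}$, see Section A.6.

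**Scope.** The hard curves are close to the diagonal and are not concave, so faster rates may hold under shape constraints. The class $\mathcal P_L$ excludes unbounded slopes. Theorem 1(ii) does not cover radii computed from the same sample as $\hat R$, although Theorem 1(i) applies to any bootstrap law from which such a radius is read. Finally, the Algorithm serves to establish the rate, and we make no claim about its behavior in small samples.

## Appendix: technical proofs

Negligible terms are omitted from inequalities.

### A.1 Gaussian preliminaries

Call $(T,\rho,\gamma)$ *regular* if $T(0)=0$, $T(1)=1$, $c\le T',\rho\le C$, $|\gamma|\le C$, and $T',\rho,\gamma$ are $C$-Lipschitz. Functions given on $J$ are extended by constants. Triples are regular unless stated otherwise, and bounds are uniform in $t\in\mathcal T_n$. Put
$$\sigma=n^{-1/4}\log^2n,\qquad J'=[3\varepsilon,1-3\varepsilon],\qquad O_e^0=A_e-t\gamma_+ .$$

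**Paths.** W.o.p., $X$ and $B_1$ oscillate by at most $C\sqrt h\log n$ on all intervals of length $h\ge1/n$. In particular, $|X|\le C(\log n)^{-2}$ outside $[4\varepsilon,1-4\varepsilon]$. Hence, w.o.p.,
$$|O_e-O_e^0|\le\sigma,\qquad\text{and}\qquad O_e(u)\ge-5\sigma\ \Rightarrow\ eX(u-e\eta)\ge ct\ \text{ and }\ u\in J'. \tag{1}$$
Write $B_i(u)=W_i(u)-uW_i(1)$ and integrate by parts. This gives a Brownian motion $W$ such that, w.o.p.,
$$X-N\text{ is }\ell\text{-Lipschitz},\qquad N(u)=\int_0^u\kappa\,dW,\qquad\kappa^2=\frac{\rho^2}{1-p}+\frac{T'}p. \tag{2}$$

**Shifts.** Let $\phi$ be Lipschitz and vanish at $0$ and $1$. Projecting $B_2$ on the Cameron–Martin direction $\phi\circ T^{-1}$ gives $X=X^\perp+\zeta\phi$. Here $\zeta$ is centered Gaussian, independent of $X^\perp$, with standard deviation of order $1/\|\phi'\|_2$. Functions with disjoint supports give independent coordinates.

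Choose $\phi_0$ equal to one on $J$, with $\|\phi_0'\|_2\le\ell$. Adding $s\phi_0$ to $X$ adds $es$ to $O_e$. So, for every interval $I$ and every event $E$ determined by $X$ and invariant under these shifts,
$$\mathbb P(M_e\in I,\ E)\le\ell\,|I|\,\mathbb P(E). \tag{3}$$
In particular, changing $M$ by at most $x$ w.o.p. changes $\Phi_t$ by at most $\ell x$. Neither (3) nor the next lemma needs any regularity of $\gamma$.

**Lemma 1** *With $\bar K(x)=\int_x^\infty k_\sigma$, we have $\Phi_t=\mathbb E\bar K(M)+O(\ell/\sqrt n)$. Moreover,*
$$\mathbb P(|M_+|\le2\sigma,\ |M_-|\le2\sigma)\le\ell\sigma^2. \tag{4}$$

*Proof.* On the event in (4), the implication in (1) and the modulus of continuity show that maximizers of $O_+$ and $O_-$ are at least $10\varepsilon$ apart. Partition $J$ into $O(1/\varepsilon)$ intervals of length at most $\varepsilon$. For two intervals at distance at least $8\varepsilon$, take disjointly supported bumps equal to one on their $\eta$-neighborhoods. Given $X^\perp$, the two local maxima are independent with densities at most $\ell$. A union bound proves (4).

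For $0<s\le\sigma$, up to $O(\ell\sigma^2)$,
$$\mathbb P(0<M\le s)=\sum_e\mathbb P(0<M_e\le s,\ M_{-e}\le-s),$$
$$\mathbb P(-s<M\le0)=\sum_e\mathbb P(-s<M_e\le0,\ M_{-e}\le0).$$
The shift $-es\phi_0$ maps each event of the first line to its counterpart in the second. Its likelihood ratio is $1+O(\ell\sigma)$ w.o.p., and each event has probability at most $\ell\sigma$. The two lines thus differ by $O(\ell\sigma^2)$. Integrate against the even kernel $k_\sigma$. ∎

### A.2 Proof of Proposition 1

**Lemma 2** (CHANGE OF CLOCK) *Let $T_0$ be a cdf on $[0,1]$ with density between $c$ and $C$. Let $T:[0,1]\to[0,1]$ be nondecreasing, with $T(0)\le\ell/n$, $T(1)=1$ and*
$$|(T-T_0)(v)-(T-T_0)(u)|\le\ell\big(\sqrt{|v-u|/n}+1/n\big)\quad\text{for all }u,v. \tag{5}$$
*There are Brownian bridges $B,B_0$ with $\|B\circ T-B_0\circ T_0\|_\infty\le\ell/\sqrt n$ w.o.p.*

*Proof.* We may reset $T(0)=0$. Stop the dyadic subdivision of $[0,1]$ at a length $\ell/n$ large enough that $T$ increases by an amount of order $|I|$ on every dyadic interval $I$ used. Build both processes by Lévy's midpoint construction, with the same standard normal variable for each $I$.

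Let $x,y$ be the increments of the clock on the two halves of $I$. At a point $u$ of the left half, the coefficient of that variable is $z\sqrt{y/(x(x+y))}$, where $z\le x$ is the increment from the left endpoint to $u$. The right half is symmetric. The partial derivatives of this expression are $O(|I|^{-1/2})$, so by (5) the coefficients for the two clocks differ by at most $\ell/\sqrt n$. There are $O(\log n)$ levels, and both processes oscillate by at most $\ell/\sqrt n$ on the finest intervals. ∎

For a uniform sample of size $m$, the empirical process [12] and the quantile process [5] can each be coupled with a Brownian bridge so that the uniform distance exceeds $(C\log m+x)/\sqrt m$ with probability at most $Ce^{-cx}$, for $0\le x\le c\sqrt m$.

Condition on the class sizes $n_\pm$. We have $\hat R=\hat E\circ R\circ Q$, where $\hat E$ is a uniform empirical cdf and $Q$ is an independent, right-continuous, uniform empirical quantile function with $Q(1)=1$. Since $\rho$ is $2L$-Lipschitz, w.o.p.
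$$R\circ Q=R+\rho B_1/\sqrt{n_-}+O(\ell/n).$$
Thus $R\circ Q$ satisfies (5) with $T_0=R$. Given $(Q,B_1)$, apply Lemma 2 to the bridge coupled with $\hat E$. The resulting bridge $B_2$ is independent of $B_1$, and
$$\|\sqrt n(\hat R-R)-X\|_\infty\le\ell/\sqrt n\quad\text{w.o.p.},\qquad\text{with }T=R. \tag{6}$$
This is a uniform version of the approximation stated in [2, 11]. It implies that $\hat R$ also satisfies (5) with $T_0=R$, w.o.p.

Let $\eta'=t'/\sqrt n$. At a point where $\hat R(u)>R(u)$, the three terms of $d_B$ all exceed $\eta'$ exactly when
$$\hat R(u)>R(u)+\eta',\qquad\hat R(u)>R(u+\eta'),\qquad\hat R((u-\eta')-)\ge R(u).$$
W.o.p. the first condition forces $u\in J'$. By (6), up to errors $\ell/\sqrt n$, the three conditions read
$$X(u)>t\max(1,\rho(u)),\qquad X(u-\eta)>t\rho(u-\eta).$$
This is $O_+(u)>0$ with $\gamma=(1-\rho)_+$. The case $\hat R(u)<R(u)$ gives $O_-(u)>0$ in the same way. Passing to the grid costs $\ell/\sqrt n$, and (3) gives the first formula.

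For $d_H$, points with abscissa outside $J'$ contribute at most $C(\log n)^{-2}/\sqrt n$. Any other point $(u,y)$ of the completed empirical graph lies at distance
$$|y-R(u)|/\sqrt{1+\rho(u)^2}+O(\ell/n)$$
from the true graph. Conversely, the normal to the true graph at a point over $J'$ meets the completed empirical graph within distance $\ell/\sqrt n$. So the reverse directed distance adds at most $O(\ell/n)$. Since $\varphi(\rho)\ge c$, the choice $\gamma=\varphi(\rho)$ gives $O_e=eX-t\sqrt{1+\rho^2}$ w.o.p. The second formula follows from (3).

At $t=\max\mathcal T_n$, use the Gaussian tail of $\|X\|_\infty$. At $t=\min\mathcal T_n$, the event $M\le0$ forces $|X|\le Ct$ at $\lfloor ct^{-2}\rfloor$ equally spaced grid points of $[1/3,2/3]$. For small $c$, each successive conditional probability is at most $1/2$, so this event is negligible. ∎

### A.3 Near-maximizers

Define
$$S_e(x)=\{u\in J_e:O_e(u)\ge M_e-x\},\qquad\Gamma(u)=A_e(u)-t\gamma(u)-A_e(u-e\eta).$$
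The sign of $\Gamma$ tells which term of $O_e$ is the smaller one. Both $S_e(x)$ and $\Gamma$ are invariant under the shifts in (3).

**Lemma 3**

*(i) For $10\eta\le r\le\varepsilon$ and $x>0$, $\ \mathbb P(\operatorname{diam}S_e(x)>r)\le\ell x/\sqrt r$.*

*(ii) For an interval $I$ of length at least $\eta$, $\ \mathbb P(S_e(0)\cap I\cap J'\ne\emptyset)\le\ell|I|$.*

*(iii) Let $x\le\ell n^{-2/5+1/200}$, $r=\eta n^{-1/20}$ and $\omega=\sqrt r\log^2n$. With probability at least $1-\ell n^{-1/120}$, all $u,v\in S_e(x)\cap J'$ satisfy*
$$|\Gamma(u)|>\omega,\qquad\text{and}\qquad\Gamma(u)<0<\Gamma(v)\ \Rightarrow\ |u+e\eta-v|\le3r. \tag{7}$$

*Proof.* (i) Partition $J$ into intervals $I$ of length $r/10$, the last possibly shorter. Let
$$D_I=\max_IO_e-\max_{\operatorname{dist}(u,I)\ge0.4r}O_e(u).$$
If the diameter exceeds $r$, then $0\le D_I\le x$ for some $I$. Take a bump equal to one within $0.1r$ of $I$ and to zero beyond $0.3r$. Then $D_I=D_I^\perp+e\zeta$, where $\zeta$ has standard deviation of order $\sqrt r$. The standard normal hazard rate is $O(\log n)$ below $\log n$, so
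$$\mathbb P(0\le D_I\le x)\le\ell xr^{-1/2}\,\mathbb P(D_I>0).$$
Only a bounded number of the $D_I$ can be positive at once. Sum over $I$.

(ii) Let $H_w$ be the event that, for both signs and all $0\le s\le\varepsilon$,
$$eN(w\pm(20\eta+s))-eN(w\pm20\eta)\le\ell(\sqrt\eta+s).$$
By (1) and (2), $H_w$ holds, up to a negligible event, whenever $S_e(\sigma)\cap J'$ has a point within $\eta$ of $w$. The formula for crossing a line gives
$$\mathbb P(W(s)\le y+\lambda s\text{ for all }s\le s_0)\le Cy(\lambda+s_0^{-1/2}).$$
Hence $\mathbb P(H_w)\le\ell\eta$. Summing over an $\eta$-net of $I\cap J'$ proves (ii).

(iii) Note that $H_w$ is independent of the increments of $W$ within $20\eta$ of $w$. Suppose that $u\in S_e(x)\cap J'$ and $|\Gamma(u)|\le\omega$. Let $w$ be the point of $r\mathbb Z$ nearest to $u$, and let $w'=w-e\eta$. Since $x\le\omega$, up to a negligible event $H_w$ holds, and
$$\min\{eW(w+s)-eW(w),\ eW(w'+s)-eW(w')\}\le C\omega\quad\text{for all }|s|\le\eta/3, \tag{8}$$
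$$|eN(w)-eN(w')-t\gamma(w)|\le C\omega. \tag{9}$$
Indeed, if (8) failed, both terms of $O_e$ would increase enough to exceed $M_e$. Here we used (2) and replaced $\kappa$ locally by $\kappa(w)$, at a cost $\ell\eta$.

Condition (8) says that two independent planar Brownian motions, one for each sign of $s$, avoid a quadrant. Each stays in a wedge of angle $3\pi/2$, starting on its bisector at distance $C\omega$ from the apex. In a wedge of angle $\vartheta$, the probability of survival up to time $s$ from distance $y$ is at most $C(y/\sqrt s)^{\pi/\vartheta}$, see [17, 1]. So (8) has probability at most $C(\omega/\sqrt\eta)^{4/3}$.

The increment of $N$ over the middle third between $w'$ and $w$ is independent of (8) and of $H_w$. Therefore (9) contributes a further factor $C\omega/\sqrt\eta$. Summing over $w$ gives
$$r^{-1}\cdot\ell\eta\cdot(\omega/\sqrt\eta)^{7/3}\le\ell(r/\eta)^{1/6}=\ell n^{-1/120}.$$

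For the second property, we may assume the first and, by (i), that $\operatorname{diam}S_e(x)\le10\eta$. Suppose $u,v$ violate it. Let $I\ni u$ and $I'\ni v$ be cells of the grid $r\mathbb Z$. W.o.p. $\Gamma$ keeps its sign on each cell, so
$$\Big|\max_I(A_e-t\gamma)-\max_{I'-e\eta}A_e\Big|\le x.$$
Replacing $A_e$ by $eN$ in this difference costs $\ell\eta$. The intervals $I$ and $I'-e\eta$ are separated by a gap of length at least $r$, and the increment of $N$ over the gap enters the difference additively. Moreover $H_w$ holds at an endpoint $w$ of $I$. Summing over the $O(\eta/r^2)$ pairs of cells gives at most
$$\ell(\eta/r)^2(x+\eta)/\sqrt r\le\ell n^{-1/50}.\qquad∎$$

### A.4 Perturbing the slope

Let $e$ be a sign with $M=M_e$, and let $\tau=\min S_e(0)$. Put $\chi=1$ if $\Gamma<0$ on all of $S_e(0)$, and $\chi=0$ otherwise. With $V=eB_1/\sqrt{1-p}-t$, define deterministic measures on $J$ by
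$$\mu(I)=-\mathbb E[k_\sigma(M)V(\tau);\ \tau\in I],\qquad\nu(I)=t\,\mathbb E[k_\sigma(M)\chi;\ \tau\in I].$$
By (1), (3) and Lemma 3(ii),
$$|\mu|(I)+\nu(I)\le\ell|I|\quad\text{for intervals of length at least }\eta. \tag{10}$$

**Lemma 4** (LINEARIZATION) *Let $(T,\rho,\gamma)$ and $(T,\rho+\xi_1,\gamma)$ be regular, let $\xi_2$ be $\Lambda$-Lipschitz, and put $\delta=\|\xi_1\|_\infty+\|\xi_2\|_\infty$. Write*
$$\Phi_t(T,\rho+\xi_1,\gamma+\xi_2)=\Phi_t(T,\rho,\gamma)+\int\xi_1\,d\mu+\int\xi_2\,d\nu+\mathrm{Rem}.$$

*(i) If $\gamma\ge0$, $\gamma+\xi_2\ge0$, $\delta\le n^{-2/5+1/200}$ and $\Lambda\le n^{1/100}$, then $|\mathrm{Rem}|\le\ell n^{-2/5-1/300}$.*

*(ii) If $\gamma\ge c$, $\delta\le\ell n^{-3/8}$ and $\Lambda\le C$, then $|\mathrm{Rem}|\le\ell/\sqrt n$.*

*Proof.* Use the same bridges for both triples, and let $\tilde M$ be the perturbed maximum. W.o.p. each term of $O_\pm$ changes by at most $x/2$, where $x=\ell\delta\le\sigma$. Lemma 1, Taylor's formula and (3) show that $\Phi_t$ changes by
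$$-\mathbb E[k_\sigma(M)(\tilde M-M)]+O(\ell/\sqrt n+\ell x^2/\sigma).$$
In both cases the error is $O(\ell/\sqrt n)$.

Work on $\{|M|\le\sigma\}$. By (4), at a cost $\ell x\sigma$ we may assume that the same sign $e$ attains $\tilde M$. The perturbed maximum is then attained in $S=S_e(x)$, and $S\subset J'$ by (1). By (3) and Lemma 3(i), at a cost $\ell x^2/\sqrt\eta\le\ell/\sqrt n$ we may assume $\operatorname{diam}S\le10\eta$. In case (i), we also assume (7), at a cost $\ell xn^{-1/120}\le\ell n^{-2/5-1/300}$. It remains to show that
$$\tilde M-M=\xi_1(\tau)V(\tau)-t\chi\xi_2(\tau)+O\big(\ell(1+\Lambda)/\sqrt n\big). \tag{11}$$
On $S\cup(S-e\eta)$, the functions $\xi_1V$ and $t\xi_2$ are constant up to this error. The perturbation does not change the sign of $\Gamma$ on $S$. So (11) holds if $\Gamma$ has a single sign on $S$. This covers case (ii), where $\Gamma\le-ct$ everywhere w.o.p.

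Suppose both signs occur, and let $u\in S$ have $\Gamma(u)<0$. By (7) and the modulus of continuity, $\Gamma(u+e\eta)>0$. Therefore
$$M\ge O_e(u+e\eta)=A_e(u)\ge O_e(u),$$
where the last step uses $\gamma\ge0$. Thus some maximizer has $\Gamma>0$, and $\chi=0$. Since $\gamma+\xi_2\ge0$, the perturbed value at $u$ is at most $M+\xi_1(u)V(u)$. At points with $\Gamma>0$, only the term $\xi_1V$ acts. This proves (11). ∎

To identify the logarithm in the rate, we need a version of (10) without the factor $\ell$. For $f\ge0$ on $J$, put
$$f^*(u)=\sup_{|v-u|\le2n^{-1/4}}f(v),\qquad[f]=C\|f^*\|_1+\ell n^{-1/8}\|f\|_\infty .$$

**Lemma 5** *We have $\int f\,d\nu\le[f]$. For two regular triples with the same clock,*
$$|\Phi_t(T,\rho_1,\gamma_1)-\Phi_t(T,\rho_0,\gamma_0)|\le\big[\,|\rho_1-\rho_0|+|\gamma_1-\gamma_0|\,\big]+\ell/\sqrt n .$$

*Proof.* It suffices to show that, for any random point $v\in J$ within $\eta$ of $S_e(0)$,
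$$\mathbb E\big[k_\sigma(M)(t+|B_1(v)|)f(v)\big]\le[f]. \tag{12}$$
The first claim is then immediate. For the second, interpolate linearly between the triples and use Lemma 1. Along this path $M$ is piecewise affine, and its derivative is at most $C(t+|B_1(v)|)(|\rho_1-\rho_0|+|\gamma_1-\gamma_0|)(v)$ in absolute value, for such a point $v$.

Let $\tau^0$ maximize $O_e^0$ on $J_e$. By (1), $\tau^0\in S_e(2\sigma)$. By (3) and Lemma 3(i), the event $\operatorname{diam}S_e(2\sigma)>n^{-1/4}$ contributes at most $\ell n^{-1/8}\|f\|_\infty$ to (12). Otherwise $|v-\tau^0|\le n^{-1/4}+\eta$, and $|B_1(v)|\le|B_1(\tau^0)|+t$ w.o.p. So (12) follows by summation from
$$\mathbb E\big[t+|B_1(u)|;\ \tau^0=u,\ |M|\le\sigma\big]\le C\sigma/n\qquad\text{for grid points }u\in J'. \tag{13}$$

We only use that $u$ maximizes $O_e^0$, that $|O_e^0(u)|\le2\sigma$, and that $|X|\le Ct$ on the grid. By symmetry, take $e=+$ and $u\le1/2$. Condition on $y=(B_1(u),B_2(T(u)))$, which makes the two sides of $u$ independent.

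On either side, for $0<s\le cu$, the increment $O_+^0(u\pm s)-O_+^0(u)$ has variance of order $s$. Its mean is at most $\lambda s$ in absolute value, where $\lambda=C(t+|y|/u)$. Its centered part is a sum of two independent, positively weighted Brownian bridges, with clocks $s$ and $|T(u\pm s)-T(u)|$. A bridge has squared correlation at most $z/z'$ at times $z\le z'$. By Cauchy–Schwarz and the Lipschitz property of $T'$, the squared correlation of the sum at $s\le s'\le cu$ is at most
$$\frac s{s'}e^{C_1(s'-s)}\le\frac{s(1+2C_1s')}{s'(1+2C_1s)},$$
provided $c$ is small. The right side is the squared correlation of $W(s)+\sqrt{2C_1}\,s\zeta$, with $\zeta$ an independent standard normal variable.

Slepian's inequality [16] states that raising the correlations of a standardized Gaussian vector raises its probability of lying below given thresholds. Thus the probability that all grid increments on one side are nonpositive is at most
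$$\mathbb P\big(W(j/n)\le C(\lambda+|\zeta|)j/n,\ 1\le j\le cun\big)\le Cn^{-1/2}(\lambda+u^{-1/2}). \tag{14}$$
To see the last bound, let $U_j=W(j/n)-\lambda'j/n$ and $q_j=\mathbb P(U_1\le0,\dots,U_j\le0)$. The Sparre Andersen identity [6, Section XII.7] reads
$$\sum_{j\ge0}q_jz^j=\exp\sum_{j\ge1}\frac{z^j}j\,\mathbb P(U_j\le0).$$
Use $\mathbb P(U_j\le0)\le1/2+\lambda'\sqrt{j/n}$ and take $z=1-1/i$. As $q_j$ is nonincreasing, this gives $q_i\le Ci^{-1/2}$ for $i\le n/\lambda'^2$. Hence $q_i\le C(i^{-1/2}+\lambda'n^{-1/2})$ for all $i$, which proves (14).

Given both bridges up to $u+cu\le0.6$, the condition $|X|\le Ct$ at grid points near $2/3$ and $3/4$ has probability at most $Ct^2$. So the left side of (13) is at most
$$\frac{Ct^2}n\,\mathbb E\big[(t+|y|)(\lambda+u^{-1/2})^2;\ |O_+^0(u)|\le2\sigma\big].$$
The coordinates of $y$ are independent with variances of order $u$. The constraint confines $y$ to a strip of width $O(\sigma)$, at a distance of order $t$ from the origin. With $z=t/\sqrt u$, the display is at most $C(\sigma/n)z^2(1+z)^3e^{-cz^2}\le C\sigma/n$. ∎

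The next lemma shows that the lag does not erase the kink.

**Lemma 6** *For the triple $(\mathrm{id},1,0)$, we have $\nu(J)\ge c$, uniformly for $t$ in a compact subset of $(0,\infty)$.*

*Proof.* Here $X$ is a multiple of a Brownian bridge, and $O_+(u)=\min\{X(u),X(u-\eta)\}-t$. Let $E$ be the event that $|M_+|\le\sigma/2$, that $M_-<M_+$, and that $O_+$ has a unique maximizer. Time reversal preserves $E$ and exchanges $\chi=0$ and $\chi=1$ on it. So it suffices to prove $\mathbb P(E)\ge c\sigma$.

Let $h$ be the maximum of $X$ on $[0,1]$, attained at $w$. The pair $(w,h)$ has a positive continuous density. Given this pair, the processes $h-X(w\pm s)$ are independent three-dimensional Bessel bridges from $0$ to $h$, up to a constant scale [15]. The event $\{1/3\le w\le2/3,\ |h-t|\le\sigma/4\}$ has probability at least $c\sigma$.

On this event, with conditional probability at least $c$, each Bessel bridge stays below $\sqrt\eta$ until time $0.6\eta$, above $2\sqrt\eta$ after time $0.9\eta$, and below $3t/2$ throughout. Indeed, by scaling, with probability at least $c$ it meets the first requirement, stays below $5\sqrt\eta$ until time $0.9\eta$, and then lies in $[3\sqrt\eta,4\sqrt\eta]$. From there it is a Brownian bridge conditioned to stay positive. The unconditioned bridge stays positive with probability at most $C\sqrt\eta$. It stays in $(2\sqrt\eta,3t/2)$ with probability at least $c\sqrt\eta$, because the Dirichlet heat kernel of an interval vanishes linearly at its endpoints.

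If both bridges behave in this way, then $h-t-\sqrt\eta\le M_+\le h-t$ and $M_-\le-t/3$. The grid values of $X$ are almost surely distinct. Two maximizers would therefore share a point, giving three points spaced by $\eta$ at which $X\ge h-\sqrt\eta$. But all such points lie in an interval of length $1.8\eta$. Hence $E$ holds. ∎

### A.5 Proof of Theorem 1

The following explicit priors play the role of those in [8].

**Lemma 7** *For every integer $K\ge2$, there are symmetric laws $\pi_0,\pi_1$ on $[-K,K]$ with equal moments up to order $2K$, second moments at most $C$, and $\int|x|\,d(\pi_1-\pi_0)\ge c$. The constants do not depend on $K$.*

*Proof.* Let $\mathcal X=\{1/2,3/2\}\cup\{1,\dots,K\}$ and $\Pi(y)=\prod_{x\in\mathcal X}(1-y/x^2)$. Expand
$$\frac1{y\Pi(y)}=\sum_{x\in\mathcal X\cup\{0\}}\frac{w_x}{y-x^2}.$$
Then $w_0=1$, and $|w_x|^{-1}=\prod_{z\in\mathcal X\setminus\{x\}}|1-x^2/z^2|$ for $x\in\mathcal X$. For an integer $1\le j\le K$,
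$$\prod_{i\le K,\,i\ne j}|1-j^2/i^2|=\frac{(K-j)!\,(K+j)!}{2\,K!^2}\ge\frac12 .$$
The two half-integer factors then give $|w_j|\le Cj^{-4}$. The product formula for the sine bounds $w_{1/2}$ and $w_{3/2}$.

Expanding at infinity gives $\sum w_xx^{2q}=0$ for $0\le q\le K$. Setting $y=-s^2$ then gives $\sum w_xx^2/(x^2+s^2)=-1/\Pi(-s^2)$. Integrating over $s>0$,
$$\frac\pi2\sum w_xx=-\int_0^\infty\frac{ds}{\Pi(-s^2)}\le-c .$$
Take for $\pi_0$ and $\pi_1$ the normalized positive and negative parts of $\sum w_x(\delta_x+\delta_{-x})/2$. Before normalization, their common mass lies in $[1,C]$. ∎

**The construction.** Let $K=\lceil\log n\rceil$, $m=\lceil(n\log n)^{1/5}\rceil$ and, in this section, $a=c_0m^{-2}$ with $c_0$ small. Let $\psi(x)=(2x-1)\exp(-1/(x(1-x)))$ on $(0,1)$ and $\psi=0$ elsewhere. Put
$$\rho_\theta(u)=1+a\sum_{j=0}^{m-1}\theta_j\psi(mu-j).$$
Take $H$ uniform and $G$ with density $\rho_\theta(1-\cdot)$, so that the ROC curve $R_\theta$ has slope $\rho_\theta$. Under prior $i$, the $\theta_j$ are independent with law $\pi_i$. We have $\|\rho_\theta''\|_2^2=c_0^2\|\psi''\|_2^2\,m^{-1}\sum\theta_j^2$. By Hoeffding's inequality, the law lies in $\mathcal P_L$ w.o.p. under both priors.

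**The priors cannot be distinguished.** The labels, the negative scores, and the numbers of positive scores in the $m$ cells have a joint law free of $\theta$. W.o.p. each of these numbers is at most $2n/m$. Given them, the cells are independent under either prior.

For a cell containing $n'$ points, the density of their rescaled positions is $\int\prod_{l\le n'}(1+a\theta\psi(x_l))\,\pi_i(d\theta)$. Products of the $\psi(x_l)$ over distinct index sets are orthogonal. The squared $L_2$ distance between the two densities is therefore at most
$$4\sum_{q>2K}\binom{n'}q(aK)^{2q}\le4\sum_{q>2K}(Cc_0^2)^q\le Cn^{-2},$$
because $n'a^2\le2c_0^2/\log n$. The two mixture laws of the sample are thus at total variation distance $O(m/n)=o(a)$.

**The targets are separated.** The increments of $R_\theta-\mathrm{id}$ are at most $2aK\min(|v-u|,1/m)$, so (5) holds with $T_0=\mathrm{id}$. Apply Proposition 1, then Lemma 2 with (3), then Lemma 4(i) at $(\mathrm{id},1,0)$. For $t\in\mathcal T_n$ and $|t'-t|\le n^{-1/2}$,
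$$F_n(t')=\Phi_t(\mathrm{id},1,0)+\int(\rho_\theta-1)\,d\mu+\int(1-\rho_\theta)_+\,d\nu+o(a).$$
By (10), the two integrals form a sum of $m$ independent terms bounded by $\ell a/m$. W.o.p. this sum is within $\ell a/\sqrt m$ of its mean, for all $t\in\mathcal T_n$ at once. By symmetry of $\pi_i$, the mean is
$$\frac a2\int|x|\,d\pi_i\cdot\int|\psi(\{mu\})|\,\nu(du),$$
where $\{\cdot\}$ is the fractional part.

For $t$ in a compact subset of $(0,\infty)$, the last integral is at least $c$. Indeed $\nu(J)\ge c$ by Lemma 6. Since $\psi$ has only three zeros in $[0,1]$, Lemma 5 gives $\nu\{u:|\psi(\{mu\})|<\lambda\}\le\nu(J)/2$ for a small fixed $\lambda>0$.

Together with the tail bounds of Proposition 1, this yields deterministic bounded functions $f_0\le f_1$ such that
$$\|F_n-f_i\|_\infty=o(a)\ \text{ w.o.p. under prior }i,\qquad f_1-f_0\ge ca\ \text{ on }[t_0,t_1].$$

For (i), compare $\hat F$ with $(f_0(t)+f_1(t))/2$ to test between the priors. The two error probabilities sum to at least $1-o(1)$. Up to a negligible event, an error implies $|\hat F-F_n(t)|\ge ca/3$.

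For (ii), independence makes the coverage equal to $\mathbb EF_n(\hat t)$. Its averages under the two priors differ by $\mathbb E_0(f_1-f_0)(\hat t)+o(a)\ge ca/2-o(a)$, where $\mathbb E_0$ refers to the first mixture. They cannot both lie within $ca/5$ of $1-\alpha$. ∎

For Remark 1, take $m=\lceil(n/\log n)^{1/5}\rceil$ and $a=c_0m^{-2}/K$. Then $\|\rho_\theta''\|_\infty\le L$, the bound $n'a^2\le2c_0^2/\log n$ still holds, and the rest is unchanged.

### A.6 Proofs of Theorems 2 and 3

Let $\rho_b=k_b*\rho$ on $J$. For either bandwidth, (6), (2) and integration by parts give, w.o.p.,
$$\hat\rho=\rho_b+\mathcal E+O(\ell/\sqrt n),\qquad\mathcal E(u)=n^{-1/2}\int k_b(u-w)\kappa(w)\,dW(w).$$
The Gaussian process $\mathcal E$ has variance $v(u)\asymp1/(nb)$, with $|v'|\le Cv$. W.o.p., $\|\mathcal E\|_\infty\le\ell/\sqrt{nb}$, $\|\mathcal E'\|_\infty\le1$ and $|\hat v-v|\le C/n$.

**Bias.** Taylor's formula gives $|\rho_b-\rho|(u)\le Cb\int_{u-b}^{u+b}|\rho''|$. As $b\ge n^{-1/4}$, Lemma 5 shows that, for $g(x)=(1-x)_+$ or $g=\varphi$,
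$$|\Phi_t(R,\rho_b,g(\rho_b))-\Phi_t(R,\rho,g(\rho))|\le Cb^2+\ell n^{-1/8}b^{3/2}+\ell/\sqrt n. \tag{15}$$
From now on, $\mu$ and $\nu$ refer to $(R,\rho_b,g(\rho_b))$. Lemma 5 gives $\nu(J)\le C$.

**Fluctuations.** Let $f(u,\cdot)$ be $C\Omega$-Lipschitz, with $\Omega\ge1$. By (10), $k_b*(|\mu|+\nu)\le\ell$. Hence $\int\mathcal E\,d\mu+\int f(u,\mathcal E(u))\,\nu(du)$ is an $\ell\Omega n^{-1/2}$-Lipschitz function of $W$ in the Cameron–Martin norm. By Gaussian concentration, w.o.p. for all $t\in\mathcal T_n$,
$$\int\mathcal E\,d\mu+\int f(u,\mathcal E(u))\,\nu(du)=\int\mathbb Ef(u,\mathcal E(u))\,\nu(du)+O(\ell\Omega/\sqrt n). \tag{16}$$

**Theorem 2.** Here $a=Ab^2$, $\gamma_b=(1-\rho_b)_+$ and $\Omega=n^{1/400}$. Since $v/a^2\le CA^{-2}\log n$, for large $A$ we have $e^{v/a^2}\le\Omega$. The identity $|y|=\frac2\pi\int_0^\infty s^{-2}(1-\cos sy)\,ds$ and the Gaussian characteristic function give
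$$|\Psi(x,0)-(1-x)_+|\le a,\qquad\mathbb E\Psi(\rho_b+\mathcal E,v)=\Psi(\rho_b,0). \tag{17}$$
For variances up to $2v$, the definition of $\Psi$ and the boundedness of the sine integral give
$$|\Psi-\Psi(\cdot,0)|\le a\Omega,\qquad|\partial_x\Psi|\le C\Omega,\qquad|\partial_v\Psi|\le\Omega/a .$$

Put $\xi=\Psi(\rho_b+\mathcal E,v)-\gamma_b$. W.o.p., $\xi$ is $C\Omega$-Lipschitz, $\|\xi\|_\infty\le\ell\Omega n^{-2/5}\le\Delta$, and $\hat\gamma=\gamma_b+\xi+O(\ell\Omega/\sqrt n)$. Also $|\hat p-p|\le\ell/\sqrt n$ w.o.p. Lemma 2 with $T=\hat R$, followed by (3), therefore gives, for $j=1,2$,
$$\hat\Phi_t(\hat R,\hat\rho,\hat\gamma+j\Delta)=\Phi_t(R,\rho_b+\mathcal E,\gamma_b+\xi+j\Delta)+O(\ell\Omega/\sqrt n).$$
Lemma 4(i) applies with $\xi_1=\mathcal E$ and $\xi_2=\xi+j\Delta\ge0$. The terms $j\Delta\nu(J)$ cancel in step 3 of the Algorithm, leaving
$$\hat F(t)=\Phi_t(R,\rho_b,\gamma_b)+\int\mathcal E\,d\mu+\int\xi\,d\nu+o(a_n).$$
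By (16) and (17), the two integrals sum to $O(a_n)$. The bound (15) is also $O(a_n)$. Proposition 1 now gives $\|\hat F-F_n\|_\infty\le Ca_n$ w.o.p.

On this event, $\hat t$ lies between the deterministic quantiles $F_n^{-1}(1-\alpha\mp Ca_n)$. The jumps of $F_n$ are $O(\ell/\sqrt n)$ by Proposition 1. The coverage statement follows, whatever the dependence between $\hat t$ and $d_n$. ∎

**Theorem 3.** With $b=n^{-1/4}$, the bound (15) is $O(\ell/\sqrt n)$. As above, Lemma 2 and (3) let us replace $(\hat R,\hat\rho,\hat p)$ by $(R,\rho_b+\mathcal E,p)$ at a cost $\ell/\sqrt n$. Apply Lemma 4(ii) with $\xi_1=\mathcal E$ and $\xi_2=\varphi(\rho_b+\mathcal E)-\varphi(\rho_b)$. Since $\varphi''$ is bounded, $|\mathbb E\xi_2|\le Cv\le Cn^{-3/4}$. Now (16) with $\Omega=1$ and Proposition 1 give the first claim. The coverage statement follows as before. ∎

For the example of Section 4, $\rho_b=1$ and $v$ is constant. Apply Lemma 4(i) with $\xi_1=\mathcal E$ and $\xi_2=(-\mathcal E)_+$, then (16). W.o.p. the error of the uncorrected estimate is $\nu(J)\sqrt{v/(2\pi)}+O(\ell n^{-2/5-1/300})$. By Lemmas 5 and 6, this is positive and of exact order $(nb)^{-1/2}$.
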